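\documentclass[10pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\ep}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\riP}{\stackrel{P}{\longrightarrow}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\begin{document}
\title{A SHORT PROOF OF THE CENTRAL LIMIT THEOREM FOR THE SMALL CO-INCREMENTS OF STABLE-LIKE L\'EVY JUMPS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gobbi and Mancini (2007) stated a central limit theorem, with bounds on the mean and the variance, for the truncated co-increments of two completely dependent stable-like processes with positive jumps. We give a short proof for all jump indices and all threshold exponents. A change of scale reduces the problem to two elementary estimates for one fixed L\'evy process. It also gives the exact order of the variance and a Berry--Esseen bound. An example shows that the positivity of the jumps cannot be dropped. The companion theorem on the standard error is false as stated, and we prove it under a sharp restriction on the threshold.
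\end{abstract}

\section{Introduction}

Let two asset prices follow
$$dX^{(q)}_t=a^{(q)}_t\,dt+\sigma^{(q)}_t\,dW^{(q)}_t+dJ^{(q)}_t,\qquad q=1,2,\quad t\in[0,T],$$
where the Wiener processes have instantaneous correlation $\rho_t$ and the $J^{(q)}$ are pure jump processes. The prices are observed with step $h=T/n$. To estimate $\int_0^T\rho_t\sigma^{(1)}_t\sigma^{(2)}_tdt$, the threshold method of Mancini \cite{Man09} and Gobbi and Mancini \cite{GM06} discards each increment whose square exceeds a level $r_h$ and sums the products of those that remain. When the jumps have infinite activity, the small ones survive the truncation, and their co-increments enter the estimation error.

Gobbi and Mancini \cite{GM07} give two main results in this setting. Their Theorem 4.4, which is our main subject, gives the size and the asymptotic normality of the sum of the small co-increments. Their Theorem 4.2 concerns the estimation of the standard error.

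The argument for Theorem 4.4 in \cite{GM07} evaluates mixed moments as integrals against a L\'evy copula. It then expands each co-increment into four terms and checks the Lindeberg condition term by term, omitting part of the computation. It also leaves two gaps. It identifies a truncated increment with the increment of a process with truncated jumps (formula (4) there), although the first is bounded and the second is not. Moreover, it uses an upper bound for the variance where a lower bound is needed.

We keep the idea of splitting the jumps near the threshold, but measure each coordinate in its own unit. The small jumps then form a L\'evy process whose law does not depend on $h$, observed at a small time $\lambda$. The variance and the third absolute moment of a rescaled co-increment are both of order $\lambda$, and normality follows from $n\lambda\to\infty$. No mixed moment or copula integral has to be evaluated. Apart from the L\'evy--It\^o decomposition and the L\'evy--Khintchine formula, the only tool is the Berry--Esseen inequality.

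The small-time estimates that we use are classical (see \cite[Corollary 8.9]{Sato} and \cite{FL}), and we prove them below. The closest later work is that of Mancini \cite{Man17}, who finds the speed of convergence of the whole estimator for stable small jumps with a parametric dependence. We rely on its abstract and on the account in \cite{Pap}, and we claim no priority for the orders of the moments. Our treatment of the standard error follows the usual comparison with the continuous part, as in \cite[Section 9.2]{JP}.

Section 2 lists the assumptions and Section 3 proves the small-time estimates. Section 4 proves the central limit theorem and then corrects the theorem on the standard error. The results quoted without proof are in the Appendix.

\section{The framework}

We follow the numbering of \cite{GM07}. Write $X^{(q)}=D^{(q)}+J^{(q)}$, where $D^{(q)}_t=\int_0^ta^{(q)}_udu+\int_0^t\sigma^{(q)}_udW^{(q)}_u$, and put $\Delta_jZ=Z_{jh}-Z_{(j-1)h}$ for any process $Z$.

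\begin{description}
\item[A1.] $W^{(1)},W^{(2)}$ are Wiener processes with $d[W^{(1)},W^{(2)}]_t=\rho_t\,dt$.
\item[A2.] The processes $a^{(q)}$, $\sigma^{(q)}$ and $\rho$ are adapted and c\`adl\`ag.
\item[A3.] $J^{(q)}=J_1^{(q)}+\tilde J_2^{(q)}$, where $J_1^{(q)}$ is a step process with $N^{(q)}_T<\infty$ jumps on $[0,T]$.
\item[A4.] $\tilde J_2^{(q)}$ is the compensated sum of the jumps of modulus at most $1$ of a Poisson random measure with intensity $dt\,\nu^{(q)}(dx)$.
\item[A5.] The Blumenthal--Getoor indices of the $\tilde J_2^{(q)}$ satisfy $\alpha_1\le\alpha_2<2$.
\item[A6.] $r_h=h^\beta$ with $\beta\in\,]0,1[$.
\item[A7.] $\nu^{(q)}(dx)=c_qx^{-1-\alpha_q}1_{\{x>0\}}dx$, with $c_q>0$ and $0<\alpha_1\le\alpha_2<2$. The tail integrals are $U_q(x)=c_qx^{-\alpha_q}/\alpha_q$.
\item[A8.] The pairs of jumps form a Poisson random measure whose L\'evy measure has tail integral $U_1(x)\wedge U_2(y)$.
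\end{description}

The central limit theorem involves only \textbf{A4} and \textbf{A6}--\textbf{A8}. Assumption \textbf{A8} is complete dependence, the case $\gamma=0$ required in \cite[Theorem 4.4]{GM07}. The joint law in \cite{GM07} is specified for positive jumps, as here. Jumps of both signs are discussed in Remark \ref{twosided}.

Solving $U_1(x)=U_2(y)$ shows that the pairs of jumps are
$$(\kappa y^p,\,y),\qquad p=\frac{\alpha_2}{\alpha_1}\ge1,\qquad \kappa=\Big(\frac{c_1\alpha_2}{c_2\alpha_1}\Big)^{1/\alpha_1},$$
where the points $(t,y)$ have intensity $dt\,c_2y^{-1-\alpha_2}dy$ (see also \cite[Section 5]{Pap}). In the process $\tilde J_2=(\tilde J_2^{(1)},\tilde J_2^{(2)})$, a coordinate larger than $1$ is replaced by $0$.

\medskip\noindent{\bf Notation.} We write $f\lesssim g$ if $f\le Cg$ for all small $h$, with $C$ independent of $h$, and $f\asymp g$ if also $g\lesssim f$. We set
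$$b_q(x)=\int_x^1u^{-\alpha_q}du .$$
Up to a constant, this is the integral whose order is written $c-cx^{1-\alpha_q}$ in \cite{GM07}. It equals $\log(1/x)$ when $\alpha_q=1$.

\section{Preliminary results}

\begin{Lemma}\label{small}
Let $L$ be a L\'evy process in $\mathbb R^2$ with bounded jumps and L\'evy measure $\Pi$. As $t\to0$:
\begin{enumerate}
\item[(a)] $E|L_t|^k=O(t)$ for $2\le k\le6$;
\item[(b)] $\liminf t^{-1}P(L_t\in V)>0$ if $V$ is open and contains a nonzero point of the support of $\Pi$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) The cumulants of each coordinate are finite and proportional to $t$. Hence its second and sixth moments are polynomials in $t$ vanishing at $0$. Now use $|x|^k\le|x|^2+|x|^6$.

(b) Take a ball $B$ centred at that point and bounded away from $0$, such that the concentric ball of twice the radius lies in $V$. With probability $t\Pi(B)e^{-t\Pi(B)}$, exactly one jump up to time $t$ belongs to $B$. The rest of $L_t$ is independent of the jumps in $B$ and tends to $0$ in probability.
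\end{proof}

\section{Main results}

The small co-increments are the variables
$$H'_{nj}=\prod_{q=1}^2\Delta_j\tilde J_2^{(q)}\,1_{\{(\Delta_j\tilde J_2^{(q)})^2\le4r_h\}},\qquad j=1,\dots,n,$$
which are i.i.d.\ for each $n$. Let $\Phi$ be the standard normal distribution function.

\begin{Theorem}\label{clt}
Assume {\bf A4} and {\bf A6}--{\bf A8}. As $h\to0$,
\begin{equation}\label{be}
\sup_x\left|P\left(\frac{\sum_{j=1}^nH'_{nj}-nE[H'_{n1}]}{\sqrt{n\Var(H'_{n1})}}\le x\right)-\Phi(x)\right|\lesssim h^{\beta\alpha_2/4},
\end{equation}
and
\begin{align}
|E[H'_{n1}]|&\lesssim h^{1+\beta\frac{\alpha_1+\alpha_2-\alpha_1\alpha_2}{2\alpha_1}}+h^2\,b_1(h^{\beta/2})\,b_2(h^{\beta/2}),\label{mean}\\
\Var(H'_{n1})&\asymp h^{1+\beta\frac{2\alpha_1+2\alpha_2-\alpha_1\alpha_2}{2\alpha_1}}+h^{3+\frac\beta2(2-\alpha_2)}.\label{var}
\end{align}
\end{Theorem}

The last term of (\ref{var}) is at most $h^{2+\frac\beta2(4-\alpha_1-\alpha_2)}$, so the theorem contains all three assertions of \cite[Theorem 4.4]{GM07}.

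\begin{proof}
Take $h$ small and put
$$H=H'_{n1},\qquad \ep=2\sqrt{r_h},\qquad \lambda=h\ep^{-\alpha_2},\qquad s=\ep^p+h .$$
Both $\sqrt h/\ep$ and $\lambda$ tend to $0$ like positive powers of $h$.

\smallskip\noindent{\it Step 1: change of scale.}
Call a jump of $\tilde J_2$ large if $y>3\ep$. Its coordinates are nonnegative and one of them exceeds $3\ep$: the second if $y\le1$, and otherwise the first, which is then at least $\kappa$. Let $A$ be the event that no large jump occurs in $]0,h]$, so that $P(A^c)\le hU_2(3\ep)\lesssim\lambda$. Let $(\xi,\zeta)$ be $\Delta_1\tilde J_2$ minus the sum of its large jumps. This vector is independent of $A$.

The map $(t,y)\mapsto(t\ep^{-\alpha_2},y/\ep)$ preserves the intensity $dt\,c_2y^{-1-\alpha_2}dy$. Therefore
\begin{equation}\label{scale}
\xi=\ep^pL^{(1)}_\lambda-m_1,\qquad \zeta=\ep L^{(2)}_\lambda-m_2,
\end{equation}
where $L$ is the compensated sum of jumps $(\kappa u^p,u)$, $0<u\le3$, with intensity $c_2u^{-1-\alpha_2}du$. \emph{The law of $L$ does not depend on $h$.} The constants $m_1=c_1h\,b_1(\kappa3^p\ep^p)$ and $m_2=c_2h\,b_2(3\ep)$ are the compensators of the large jumps.

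The order of $m_1$ is $h$, $h\log\frac1\ep$ or $\lambda\ep^p$ according as $\alpha_1<1$, $\alpha_1=1$ or $\alpha_1>1$, and in the middle case $h=\lambda\ep^p$. Also $m_2\lesssim h\ep^{-\alpha_2/2}\int_0^1u^{-\alpha_2/2}du\lesssim\sqrt{h\lambda}$. So in all cases
\begin{equation}\label{drift}
\ep^p+m_1\asymp s,\qquad m_1\lesssim\lambda\ep^p+hb_1(\ep),\qquad m_1=o(\ep),\qquad m_2=o(\ep\sqrt\lambda).
\end{equation}
In particular the event $G=A\cap\{|\xi|\le\ep,\ |\zeta|\le\ep\}$ contains $A\cap\{|L_\lambda|\le\frac12\}$. By Lemma \ref{small}(a), $P(G^c)\lesssim\lambda$.

\smallskip\noindent{\it Step 2: the large jumps are negligible.}
Put $R=H-\xi\zeta1_G$, so that $R=H1_{A^c}$ and $|R|\le\ep^2$. If $R\ne0$, there is a large jump and yet both increments are at most $\ep$. This forces $\xi+\zeta\le-\ep$, and hence $M:=\xi+\zeta+m_1+m_2\le-\ep/2$. But $M$ is a compensated sum of positive jumps with $\Var(M)\lesssim h$. Since $e^{-z}-1+z\le z^2/2$ for $z\ge0$, the L\'evy--Khintchine formula gives $E[e^{-M/\sqrt h}]\le e^{\Var(M)/(2h)}\lesssim1$. Thus
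$$P(R\neq0)\lesssim e^{-\ep/(2\sqrt h)},$$
and the absolute moments of $R$ are smaller than any power of $h$.

\smallskip\noindent{\it Step 3: upper bounds.}
By (\ref{scale}) and (\ref{drift}), $|\xi\zeta|\lesssim s\ep\,(|L_\lambda|+1)(|L_\lambda|+\sqrt\lambda)$. Lemma \ref{small}(a) and Step 2 give
\begin{equation}\label{upper}
E|\xi\zeta|^k+E|H|^k\lesssim\lambda(s\ep)^k,\qquad k=2,3.
\end{equation}
Since $L$ is centred, $E[\xi\zeta]=m_1m_2+O(\lambda\ep^{p+1})$. By the Cauchy--Schwarz inequality, $E[|\xi\zeta|1_{G^c}]\lesssim\lambda s\ep$. Hence
\begin{equation}\label{first}
|E[H]|\lesssim\lambda s\ep+m_1m_2=o(\sqrt\lambda\,s\ep).
\end{equation}
Now $\lambda s\ep=\lambda\ep^{p+1}+h^2\ep^{1-\alpha_2}$, where $\ep^{1-\alpha_2}\lesssim b_2(\ep)\lesssim b_1(\ep)b_2(\ep)$. Together with (\ref{drift}) this yields $|E[H]|\lesssim\lambda\ep^{p+1}+h^2b_1(\ep)b_2(\ep)$, which gives (\ref{mean}).

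\smallskip\noindent{\it Step 4: lower bound.}
The constant $m_1$ may cancel a jump of one size, so we use two sizes. Fix two small open discs $V_1,V_2\subset\{|x|\le\frac12\}$ centred on the curve $\{(\kappa u^p,u):u>0\}$. Choose them at positive distance from the first axis, with projections $I_1,I_2$ on that axis at positive distance from each other. The function $\max_i\operatorname{dist}(v,I_i)/(1+v)$ is continuous and positive for $v\ge0$ and tends to $1$ at infinity, so it has a positive lower bound.

Take $v=m_1/\ep^p$ and an index $i$ attaining the maximum. On $A\cap\{L_\lambda\in V_i\}\subset G$ we have $|\xi|\gtrsim\ep^p+m_1\asymp s$ and $\zeta\gtrsim\ep$. By Lemma \ref{small}(b), this event has probability $\gtrsim\lambda$ for either value of $i$. So $E[H^2]\gtrsim\lambda(s\ep)^2$. With (\ref{upper}) and (\ref{first}) we get
$$\Var(H)\asymp\lambda(s\ep)^2\asymp h\ep^{2+2p-\alpha_2}+h^3\ep^{2-\alpha_2},$$
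which is (\ref{var}). Finally, by Theorem \ref{BE}, the left side of (\ref{be}) is at most a constant times
$$\frac{E|H|^3}{\sqrt n\,\Var(H)^{3/2}}\lesssim\frac1{\sqrt{n\lambda}}=\frac{\ep^{\alpha_2/2}}{\sqrt T}.$$
This proves (\ref{be}).
\end{proof}

The rest of this section concerns two further claims of \cite{GM07} and is not needed for Theorem \ref{clt}.

\begin{Remark}\label{twosided}
In \cite{GM07} the restriction to positive jumps is said to cost no generality. In fact the central limit theorem can fail without it, because two large jumps can cancel. Let $\tilde J_2$ be the sum of jumps $(y^5,y)$, $0<|y|\le1$, with intensity $|y|^{-3/2}dy$. Its coordinates are symmetric, stable-like and completely dependent, with $\alpha_1=\frac1{10}$ and $\alpha_2=\frac12$. Take $\beta=\frac12$, so that $h\asymp\ep^4$.

With probability $\gtrsim h^2\ep$, the interval $]0,h]$ contains exactly two jumps of $\tilde J_2^{(2)}$ of modulus above $\frac14$, of sizes $y\in[\frac13,\frac12]$ and $-y'$ with $y-y'\in[\frac\ep4,\frac\ep2]$. They contribute $(y^5-y'^5,\,y-y')\in[\frac\ep{250},\frac\ep2]^2$ to the increment. The other jumps are independent of these and contribute $o_P(\ep)$. So $P(H\ge c\ep^2)\gtrsim h^2\ep$ for some $c>0$, while $H=o_P(\ep^2)$. It follows that $n\Var(H)\gtrsim h\ep^5\asymp\ep^9$.

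Next, count the jumps with $|y|>2\ep$ that lie in an interval where $|\Delta_j\tilde J_2^{(2)}|\le\ep$. The other jumps in such an interval must sum to more than $\ep$ in modulus. By the Mecke formula and Chebyshev's inequality, the expected count is $\lesssim\ep^{-1/2}h\ep^{-2}\to0$. So with probability tending to $1$,
$$\Big|\sum_jH'_{nj}\Big|\le\ep(2\ep)^4\sum_{t\le T}|\Delta\tilde J^{(2)}_{2t}|=O_P(\ep^5).$$
The standardized sum is therefore a deterministic sequence plus $O_P(\sqrt\ep)$, and it cannot converge to ${\cal N}(0,1)$.
\end{Remark}

We turn to the standard error. Put $\Delta_{j\star}X^{(q)}=\Delta_jX^{(q)}1_{\{(\Delta_jX^{(q)})^2\le r_h\}}$ and
$$z_j=h^{-1/2}\Delta_{j\star}X^{(1)}\Delta_{j\star}X^{(2)},\qquad Q(z)=\sum_{j=1}^nz_j^2-\sum_{j=1}^{n-1}z_jz_{j+1}.$$
Then $Q(z)$ is the statistic $\tilde v^{(n)}_{2,2}-\tilde w^{(n)}$ of \cite{GM07}, whose Theorem 4.2 asserts the limit below for every $\beta\in\,]0,1[$. A restriction on $\beta$ is needed.

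\begin{Theorem}[standard error]\label{se}
Assume {\bf A1}--{\bf A6}. If $\beta(4-\alpha_1)>2$, then
$$Q(z)\riP\int_0^T(1+\rho_t^2)(\sigma^{(1)}_t)^2(\sigma^{(2)}_t)^2dt .$$
If $\alpha\in\,]0,2[$ and $\beta(4-\alpha)\le2$, this convergence fails for some model satisfying {\bf A1}--{\bf A8} with $\alpha_1=\alpha_2=\alpha$.
\end{Theorem}

\begin{proof}
Let $z^0_j=h^{-1/2}\Delta_jD^{(1)}\Delta_jD^{(2)}$. In the Euclidean norm, $|Q(z)-Q(z^0)|\le2\|z-z^0\|(\|z\|+\|z^0\|)$. By Proposition \ref{cont}(a), it is enough to show that $\|z-z^0\|\riP0$.

Put $\delta=\sqrt{r_h}$ and $u_{qj}=|\Delta_jJ^{(q)}|\wedge\delta$. Choose $\theta_q\in\,]\alpha_q,2[$ with $\beta(4-\theta_1)>2$, so that $\int_{|x|\le1}|x|^{\theta_q}\nu^{(q)}(dx)<\infty$. In $\Delta_j\tilde J_2^{(q)}$, the compensated jumps of modulus at most $\delta$ have variance $\lesssim h\delta^{2-\theta_q}$. Larger jumps occur with probability $\lesssim h\delta^{-\theta_q}$, and by Cauchy--Schwarz the square of their compensator is $\lesssim h^2\delta^{-\theta_q}\le h\delta^{2-\theta_q}$. Since $J_1^{(q)}$ affects at most $N_T^{(q)}$ intervals, we obtain $\sum_ju_{qj}^2=O_P(\delta^{2-\theta_q})$.

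By Proposition \ref{cont}(b), almost surely all $|\Delta_jD^{(q)}|$ are at most $\delta/2$ for small $h$. Then $|\Delta_{j\star}X^{(q)}-\Delta_jD^{(q)}|\le2u_{qj}$, because $|\Delta_jJ^{(q)}|\le3\delta/2$ if the increment is kept and $|\Delta_jJ^{(q)}|\ge\delta/2$ if it is discarded. Hence
$$\|z-z^0\|^2\le O_P\Big(\log\frac1h\Big)\sum_j(u_{1j}^2+u_{2j}^2)+\frac{C\delta^2}h\sum_ju_{1j}^2=o_P(1)+O_P\big(h^{\beta(4-\theta_1)/2-1}\big)\riP0 .$$

For the second assertion take $X^{(1)}=X^{(2)}=\sigma W+\tilde J_2^{(2)}$, with $\sigma>0$ constant and an independent jump part of index $\alpha$ as in \textbf{A7}. The $z_j$ are i.i.d. By (\ref{scale}), Lemma \ref{small}(b) and $W_h=o_P(\delta)$, we have $P(\delta/2\le\Delta_1X^{(1)}\le\delta)\gtrsim\lambda$, while $\Delta_1X^{(1)}=o_P(\delta)$. So the number of $k\le n/2$ with $z_{2k}-z_{2k-1}\ge r_h/(8\sqrt h)$ is binomial with mean $\gtrsim n\lambda\to\infty$. With probability tending to $1$, therefore,
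$$Q(z)\ge\frac12\sum_{j=1}^{n-1}(z_{j+1}-z_j)^2\ge c\,h^{\beta(4-\alpha)/2-1},$$
where $c>0$ does not depend on $\sigma$. If $\beta(4-\alpha)<2$, this bound diverges. If $\beta(4-\alpha)=2$, it exceeds the proposed limit $2\sigma^4T$ when $\sigma$ is small.
\end{proof}

\begin{Remark}
The step that fails in \cite{GM07} is formula (12) there, whose derivation exchanges an expectation with a supremum over $j$.
\end{Remark}

\section{Appendix}

\begin{Theorem}[Berry--Esseen, {\cite[Section XVI.5]{Fel}}]\label{BE}
Let $Y_1,\dots,Y_n$ be i.i.d., with mean $0$, variance $v>0$ and $E|Y_1|^3<\infty$. Then
$$\sup_x\Big|P\Big(\sum_{j=1}^nY_j\le x\sqrt{nv}\Big)-\Phi(x)\Big|\le\frac{3E|Y_1|^3}{v^{3/2}\sqrt n}.$$
\end{Theorem}

The next facts concern continuous processes and are used only for Theorem \ref{se}. Part (a) is a case of the law of large numbers for power and bipower variations in \cite{BGJPS}. Part (b) is L\'evy's modulus of continuity after a time change; see \cite{Man09} and \cite[Lemma 2.1]{GM06}.

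\begin{Proposition}\label{cont}
Assume {\bf A1} and {\bf A2}, and let $z^0_j=h^{-1/2}\Delta_jD^{(1)}\Delta_jD^{(2)}$.
\begin{enumerate}
\item[(a)] $\sum_j(z_j^0)^2\riP\int_0^T(1+2\rho_t^2)(\sigma^{(1)}_t\sigma^{(2)}_t)^2dt$ and $\sum_jz^0_jz^0_{j+1}\riP\int_0^T\rho_t^2(\sigma^{(1)}_t\sigma^{(2)}_t)^2dt$.
\item[(b)] Almost surely, $\max_j|\Delta_jD^{(q)}|=O\big(\sqrt{h\log(1/h)}\big)$ for $q=1,2$.
\end{enumerate}
\end{Proposition}

\end{document}
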